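\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{Short Proofs and a Barrier for Distillation\\ under Algorithmic Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a neural network computes $l$ rounds of an update rule on $n$-vertex graphs, where the rule is a decision tree of size $s$ and depth $r$. The main theorem of \citet{lw} states that, under a linear representation hypothesis (LRH), the network can be distilled into such a rule in time polynomial in $s^n$, $2^{nrl}$ and the remaining parameters. We do not prove that theorem as stated: we show that it is false under the randomized Exponential Time Hypothesis (ETH), already for $l=2$. When extra input bits are allowed, it is equivalent to $\mathsf{NP}=\mathsf{RP}$. We give short, elementary proofs of two versions that do hold. For every $l$, the theorem is true with $(n+s)^s$ in place of $s^n$, and the LRH is not needed. Under randomized ETH this exponent is nearly optimal. For $l=1$, the theorem is true as stated.
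\end{abstract}

\section{Introduction}

A network trained on a graph task may end up computing a simple dynamic program (DP). One would then like to extract the program, which is cheaper to run and easier to inspect. \citet{lw} formalize this problem for DPs that repeatedly apply a decision tree at every vertex, as a graph neural network (GNN) would. Their algorithm collects candidate paths of the tree by linear probing, bounds the number of candidates by a determinant estimate, and assembles the trees of all $n$ vertices with a joint DP.

This paper looks for a simpler proof of their guarantee. It turns out that no proof at full strength exists unless 3SAT has subexponential randomized algorithms. Once the running time is corrected, a few lines suffice.

\subsection{Contribution of this paper}

The guarantee has four parts: a source class, a target class, a sample bound and a time bound. We restate it as Claim~\ref{claim:lw} and ask:

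\begin{tcolorbox}
Keeping the source class, target class and sample bound of Le and Weber, what running time is possible, and how simply can it be proved?
\end{tcolorbox}

\begin{enumerate}
\item For any number of rounds, the claim holds after $s^n$ is replaced by $(n+s)^s$ (Theorem~\ref{thm:general}). The proof uses only bisection, enumeration and a union bound.
\item For one round, the claim holds unchanged (Theorem~\ref{thm:one}). A single application of Parseval's identity replaces the linear probes and the determinant estimate.
\item For two rounds, the claim contradicts randomized ETH, even if an additional factor $2^{s^{0.99}}$ is allowed (Theorem~\ref{thm:hard}). Under this hypothesis, a change like the one in item 1 is therefore necessary.
\end{enumerate}

\subsection{Related works}

\textbf{Distillation.} PAC-distillation is due to \citet{ba}, who showed how to distill a single decision tree under the LRH. Theorem~\ref{thm:one} is essentially Theorem 3.6 of that paper. We keep its plan of collecting paths and then assembling them, and simplify the first step. Bounding a search over Fourier coefficients by Parseval's identity is the idea of \citet{km}. The assembly step is the DP of \citet{glr} and \citet{mr}. We know of no later proof or correction of the theorem of \citet{lw}.

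\textbf{Proper learning.} Theorem~\ref{thm:general} combines two standard tools: Occam's razor \citep{behw} and bisection for relevant variables \citep[see][]{bhl}. The closest work to our lower bound is that of \citet{kst}, who prove that properly learning decision trees with queries is NP-hard. Their result does not apply here, since we must rule out algorithms that take time exponential in the depth. We borrow their outline: define the target without knowing a witness, amplify until overheads are negligible, and certify hardness on a small set of inputs. Forcing the parts of a hypothesis to act as colour classes goes back to \citet{pv}.

\section{Preliminaries}

The \emph{size} of a decision tree is its number of internal nodes. Every node, including the root and the leaves, has a \emph{root-prefix conjunction}, which holds exactly on the inputs that reach it. We write $Z'_T$ for the set of these conjunctions in a tree $T$.

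\paragraph{PAC-distillation} An algorithm receives a network $f$ from a source class, its latent representation $\varphi$ with values in $\mathbb{R}^m$, and independent samples from an unknown distribution $\cD$. It \emph{$(\epsilon,\delta)$-distills} if, for every $f$ and $\cD$, with probability at least $1-\delta$ it returns a member $g$ of the target class with $\Pr_{z\sim\cD}[g(z)\ne f(z)]\le\epsilon$. As in \citet{ba}, the algorithm may evaluate $f$ and $\varphi$ on inputs of its choice at unit cost, and ``samples'' means draws from $\cD$. It knows the class parameters and a bound $B\ge\max_z\|\varphi(z)\|$.

\paragraph{Complexity assumption} Randomized ETH says that there is a $\lambda>0$ such that no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\lambda N})$. By the sparsification lemma \citep{ipz}, it excludes time $2^{o(N_0)}$ on formulas with $N_0$ clauses.

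\section{Structured distillation framework}

We use the model in which Le and Weber carry out their proof (their Appendix C.1). Let $n$ be a power of two. An input is a pair $z=(h^0,x)$. Here $h^0\in\{0,1\}^n$ is the initial state and $x$ lists the $\binom n2$ edge indicators of a graph. Their Section 3.1 also lets $x$ carry \emph{extra input bits}. We treat both variants.

\begin{definition}[Local-iteration algorithm]
A \emph{rule} is a decision tree $T(v,h,x)$ on the $\log_2 n$ bits of a vertex $v\in[n]$, a state $h\in\{0,1\}^n$, and $x$. Let $d$ be the total number of these bits. Put $h^t_v=T(v,h^{t-1},x)$ for $t=1,\dots,l$ and $v\in[n]$. Then $\cA^l[T](z):=h^l_n$.
\end{definition}

\subsection{Source class and target class}

The target class $\cC_{s,r}$ consists of the algorithms $\cA^l[T]$ where $T$ has size at most $s$ and depth at most $r$.\footnote{Counting leaves or all nodes only reparametrizes $s$. Reading $s$ and $r$ as exact values would not affect the lower bound, since the reduction can try all smaller pairs.} As in Le and Weber's Algorithm 2, the output must be given by its rule. A network $f$ is in the source class $\cF^\tau_{s,r}$ if it computes $\cA^l[T]$ for such a $T$ and is \emph{aligned} with $T$:
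\begin{equation}\label{eq:lrh}
\text{for each } b\in Z'_T \text{ there is } w \text{ with } \|w\|\le\tau \text{ and } \langle w,\varphi(z)\rangle=\cA^l[b](z)\text{ for all }z.
\end{equation}

\begin{claim}[Theorem 4.2 of \citealp{lw}]\label{claim:lw}
One can $(\epsilon,\delta)$-distill $\cF^\tau_{s,r}$ into $\cC_{s,r}$ with
\[
\text{time }\poly\big(s^n,2^{nrl},m,d,\tau,B,\tfrac1\epsilon,\log\tfrac1\delta\big)
\quad\text{and}\quad
\poly\big(\tfrac1\epsilon,s,n\log\tfrac d\delta,\log(\tau B)\big)\text{ samples.}
\]
\end{claim}

\section{Efficient distillation and its limits}

Both of our algorithms draw
\[
Q:=\big\lceil \epsilon^{-1}\big((2s+1)\ln(d+2)+\ln(2/\delta)\big)\big\rceil
\]
samples, which is within the bound of Claim~\ref{claim:lw}. Both work with or without extra input bits. We say that a rule $T$ \emph{fits} a set of inputs if $\cA^l[T]=f$ on that set.

\subsection{Distillation for any number of rounds}

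\begin{theorem}\label{thm:general}
Let $D=\min(d,s+2n)+2$. Algorithm~\ref{alg:main} $(\epsilon,\delta)$-distills $\cF^\tau_{s,r}$ into $\cC_{s,r}$ with $Q$ samples in time $D^{2s+1}\poly(Q,d,l)$. This remains true without assumption~\eqref{eq:lrh}.
\end{theorem}

The proof is in Appendix~\ref{app:general}. For a set $J$ of coordinates of $x$, let $z^J$ be the input $z=(h^0,x)$ with every bit of $x$ outside $J$ set to $0$.

\begin{algorithm}[ht]
\caption{Distillation by restriction and search}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $Q$ samples and set $J\gets\emptyset$.
\While{some sample $z$ has $f(z)\ne f(z^J)$}
\State Bisect a shortest path from $z^J$ to $z$ to find a bit flip that changes $f$.
\State Add the flipped coordinate to $J$.
\EndWhile
\State Enumerate the rules of size $\le s$ and depth $\le r$ that test only $v$, $h$ and the bits in $J$.
\State \textbf{return} the first one that fits the samples.
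\end{algorithmic}
\end{algorithm}

\textbf{Efficiency.} Theorem~\ref{thm:general} is Claim~\ref{claim:lw} with $(n+s)^s$ in place of $s^n$. It gives the claim unchanged whenever $s\log D=O(nrl+\log d)$. This covers constant $s$. It covers $s=O(nl)$ when $r\ge\log_2n$, since we may assume $s<2^r$. It also covers fixed $n$ without extra bits, where $d$ is constant and we may assume $s<2^d$.

\subsection{Distillation under the LRH for one round}

\begin{theorem}\label{thm:one}
Claim~\ref{claim:lw} holds for $l=1$, with $Q$ samples and time $\poly(2^r,m,d,\tau,B,Q)$.
\end{theorem}

The idea is to take the Fourier transform of $\varphi$ itself. If a conjunction is a low-norm linear function of $\varphi$, then $\varphi$ has a large coefficient at its set of variables. By Parseval's identity there are few such sets. Appendix~\ref{app:one} gives the proof.

\subsection{Two rounds are hard}

\begin{theorem}\label{thm:hard}
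\leavevmode
\begin{enumerate}
\item[(a)] Under randomized ETH, Claim~\ref{claim:lw} is false for $l=2$ without extra input bits. It stays false if its time bound is multiplied by $2^{O(s^{1-\eta})}$, for any fixed $\eta>0$.
\item[(b)] There is a constant $n_0$ such that Claim~\ref{claim:lw} with extra input bits, restricted to $l=2$, $n=n_0$ and $r=O(\log d)$, implies $\mathsf{NP}=\mathsf{RP}$.
\item[(c)] If $\mathsf{NP}=\mathsf{RP}$, then Claim~\ref{claim:lw} holds for all parameters.
\end{enumerate}
\end{theorem}

Part (b) is the regime that Le and Weber single out as efficient. Part (c) shows that an unconditional refutation would separate $\mathsf{NP}$ from $\mathsf{RP}$.

The reduction, given in Appendix~\ref{app:hard}, builds a function that selects one of many subcomputations, called jobs. The size bound leaves room for little more than one copy of each job, and this copy must run in the first round. The rule must therefore distribute the jobs among the vertices. Certain pairs of jobs cannot share a vertex, and these conflicts encode a formula.

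\textbf{Comparison with \citet{lw}.} Two steps of their proof fail.

First, their valuation identity treats the output as a function of the leaves reached in round one. Take $l=2$, and let every vertex other than $n$ return $1$. Let vertex $n$ test $h_1$, return $0$ if $h_1=0$, and otherwise return the edge bit $x_1$. When $h^0_1=0$, the leaves reached in round one do not depend on $x_1$, but the output equals $x_1$.

Second, their Lemma C.3 bounds the number of linearly represented features $\cA^l[b]$ with $k$ literals, independently of $d$. But if $b$ contains a vertex literal that is false at $v=n$, then $\cA^l[b]\equiv0$, which $w=0$ represents. For fixed $k$ there are $\Omega(d^{k-1})$ such $b$.

A better way of collecting paths would not rescue the claim. Our reduction can hand the algorithm a polynomial-size list that contains all of $Z'_T$.

\section{Conclusion and discussion}

The guarantee of Le and Weber has a short proof for one round, and a shorter one for any number of rounds at a cost exponential in $s\log(n+s)$. Under randomized ETH, that exponent cannot be lowered to $s^{1-\eta}$. Our lower bound is for $l=2$, which suffices to refute the general claim. We have not proved it separately for each $l\ge3$.

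The difficulty comes from the target class. Computing each of the $nl$ states once shows that $\cA^l[T]$ has an ordinary decision tree of depth at most $nlr$. \citet{km} recover the Fourier expansion of a depth-$k$ tree from queries in time $\poly(2^k,d)$, so the claimed time is attainable if a polynomial is an acceptable output. We leave open whether it is attainable with an update rule moderately larger than the true one.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{lemma}[Occam's razor]\label{lem:occam}
With probability at least $1-\delta/2$, every rule of size at most $s$ that fits the $Q$ samples has error at most $\epsilon$.
\end{lemma}
\begin{proof}
Listing a rule in preorder and padding with zeros encodes it by $2s+1$ symbols, each a variable or a leaf label. So there are at most $(d+2)^{2s+1}$ rules. One with error above $\epsilon$ fits the samples with probability at most $e^{-\epsilon Q}$. Take a union bound.
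\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $f=\cA^l[T]$. Each pass of the loop adds to $J$ a new bit of $x$ on which $f$ depends. The rule $T$ must test every such bit, so the loop ends with $|J|\le s$.

Fix the bits of $x$ outside $J$ to $0$ in $T$. The resulting rule $T^J$ is no larger and no deeper than $T$, and $\cA^l[T^J](z)=f(z^J)=f(z)$ for every sample $z$. Hence the search finds a fitting rule, and Lemma~\ref{lem:occam} bounds its error. The search involves at most $D-2$ variables, so by the same encoding it examines at most $D^{2s+1}$ rules. Each is checked in time $\poly(Q,d,l)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

In $T$, fix $v=n$ and bypass every test whose outcome is already determined. This gives a tree $T'$ for $f$ that repeats no variable on a path. Each of its root-prefix conjunctions equals $\cA^1[b]$ for some $b\in Z'_T$. By~\eqref{eq:lrh}, each therefore equals $\langle w,\varphi\rangle$ for some $\|w\|\le\tau$.

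\paragraph{Collecting paths} For a set $I$ of input coordinates, let $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$ and $\widehat\varphi(I)=\E[\varphi(z)\chi_I(z)]\in\mathbb{R}^m$, with $z$ uniform. If $b\in Z'_{T'}$ has variable set $I$, then
\[
2^{-r}\le 2^{-|I|}=|\E[b\chi_I]|=|\langle w,\widehat\varphi(I)\rangle|\le\tau\|\widehat\varphi(I)\|.
\]
Thus $\|\widehat\varphi(I)\|\ge\theta:=2^{-r}/\tau$. Parseval's identity gives $\sum_I\|\widehat\varphi(I)\|^2=\E\|\varphi\|^2\le B^2$. So at most $H:=4B^2/\theta^2$ sets have $\|\widehat\varphi(I)\|\ge\theta/2$.

Start by keeping $\emptyset$. For each kept set of size below $r$, estimate $\|\widehat\varphi(I)\|$ for its one-element extensions $I$, and keep those with estimate at least $3\theta/4$. Abort if more than $H$ sets are kept. This takes at most $dH$ estimates. Use $O(mH\log(mdH/\delta))$ fresh uniform inputs for each. By Hoeffding's inequality in each coordinate, with probability at least $1-\delta/2$ all estimates are within $\theta/4$. In that case we do not abort, and by induction on depth we keep the variable set of every path of $T'$.

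Let $\cS$ consist of all conjunctions of literals on distinct variables whose variable set was kept. Then $Z'_{T'}\subseteq\cS$ and $|\cS|\le2^rH$.

\paragraph{Assembling the tree} Process $b\in\cS$ from longest to shortest. Set $\mathrm{cost}(b)=0$ if $f$ is constant on the samples that satisfy $b$. Otherwise set
\[
\mathrm{cost}(b)=1+\min_i\big(\mathrm{cost}(b\wedge z_i)+\mathrm{cost}(b\wedge\neg z_i)\big),
\]
where $z_i$ ranges over the variables outside $b$ for which both extensions lie in $\cS$, and $\min\emptyset=\infty$. By induction from the leaves, the cost of each $b\in Z'_{T'}$ is at most the size of the subtree of $T'$ rooted there. So the empty conjunction has cost at most $s$. The minimizing choices form a tree of size at most $s$ and depth at most $r$ that fits the samples. Return it as a rule that ignores $v$, and apply Lemma~\ref{lem:occam}. Since $H=4^{r+1}\tau^2B^2$, the running time is as stated. \qed

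\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Notation and construction}

We use the quasi-linear PCP theorem in the following form.

\begin{theorem}[\citealp{dinur}; see Theorem A.1 of \citealp{bkrw}]
There are constants $\gamma_0>0$ and $\Delta\ge3$ and a polynomial-time map from 3-CNFs with $N_0$ clauses to 3-CNFs with at most $N_0\,\mathrm{polylog}\,N_0$ clauses, with the following properties. In the image, each clause has three distinct variables and each variable occurs at most $\Delta$ times. Satisfiable formulas have satisfiable images. Every assignment violates at least a $\gamma_0$ fraction of the clauses in the image of an unsatisfiable formula.
\end{theorem}

Following \citet{tovey}, replace each variable by $\Delta$ copies joined in a cycle of implications, and use a different copy for each occurrence. The formula grows by a constant factor. An assignment violating $t$ new clauses gives, by reading the first copies, one violating at most $\Delta t$ old clauses. We obtain a formula $\Psi$ with $N\le N_0\,\mathrm{polylog}\,N_0$ clauses and a constant $\gamma>0$ such that:
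\begin{itemize}
\item each clause has at most three variables, each variable lies in at most three clauses, and two clauses share at most one variable;
\item $\Psi$ is satisfiable if the original formula is, and otherwise every assignment violates at least $\gamma N$ clauses.
\end{itemize}
We may assume that $N$ exceeds any fixed constant. Let $n$ be a power of two with $64\le n\le N$, to be chosen later, and put $L=\lceil6N/n\rceil$.

\paragraph{Colours} Call two variables \emph{close} if they lie in one clause, or in two clauses that share a variable. A variable is close to at most $6+24=30$ others. So a greedy procedure splits the variables into $31$ classes with no close pair inside a class. Cut each class into groups of size at most $L$, using at most $31+3N/L\le n-1$ groups in all. This gives each variable $X$ a \emph{colour} $c(X)\in[n-1]$. Close variables have different colours, and each colour is used at most $L$ times.

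\paragraph{Jobs and guards} The \emph{jobs} are the $N$ clauses together with $L$ \emph{anchors} for each colour in $[n-1]$. Their number is $M\le8N$. Identify the variables and jobs with distinct strings of length $k=\lceil\log_2(11N)\rceil$. For each colour $c$, the input $x$ contains three $k$-bit registers $R_c,R_c^0,R_c^1$. Each job $u$ has a \emph{guard} and a \emph{list} of colours:
\begin{itemize}
\item An anchor $u$ of colour $c$ has guard $R_c=u$ and list $\{c\}$.
\item For a clause $u$, write each literal as ``$X=\sigma$'' with $\sigma\in\{0,1\}$. The guard requires $R_{c(X)}=X$ and $R^\sigma_{c(X)}=u$ for every literal of $u$. The list consists of the colours of its variables.
\end{itemize}
Each guard is a satisfiable conjunction of at most $6k$ literals. Two distinct jobs \emph{clash} if their guards can hold together. We need two kinds of clash:
\begin{enumerate}
\item[(C1)] Jobs with disjoint lists clash, since their guards use different registers.
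\item[(C2)] Clauses containing opposite literals of a variable $X$ clash. Indeed, their other variables are distinct and close. So the only register in both guards is $R_{c(X)}$, and both require it to hold $X$.
\end{enumerate}

\paragraph{Blocks} Let $q=\lceil3\log_2\log_2N\rceil$ and $W=2^q-1=\Theta(\log^3N)$. Let $Y$ be the complete decision tree of depth $q$ whose internal nodes test distinct bits $y_1,\dots,y_W$, and which returns the last bit it reads. For each $j$, fix a setting $\rho_j$ of the other bits under which $Y=y_j$. To obtain one, steer the path to node $j$, fill its $0$-subtree with zeros, and fill its $1$-subtree with ones. Each job $u$ has its own \emph{block} $y^u$ of $W$ bits in $x$.

\paragraph{The source function} Finally, $x$ contains a bit $a$ and a $k$-bit pointer $p$. Writing $u=p\oplus(a,\dots,a)$, define
\[
f(h^0,x)=\begin{cases}Y(y^u)\oplus a&\text{if $u$ is a job and its guard holds,}\\0&\text{otherwise.}\end{cases}
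\]
This uses $1+k+3k(n-1)+MW=O(N\log^3N)$ bits of $x$, and ignores any others. Set
\[
K=n+2kM+2^{k+1}(6k+2),\qquad s=MW+K,\qquad r=\log_2n+7k+q+2.
\]
Then $K=O(N\log N)$, $s=O(N\log^3N)$ and $r=O(\log N)$.

\paragraph{Test inputs} For a job $u$, an index $j\in[W]$ and bits $a,e$, define $z(u,j,a,e)$ as follows. Take $h^0=0$, the given value of $a$, and $p=u\oplus(a,\dots,a)$. Set the registers in the guard of $u$ so that it holds. Set $y^u_j=e$, and set the rest of $y^u$ by $\rho_j$. \emph{Set every other bit of $x$ to $a$.} Then $f(z(u,j,a,e))=e\oplus a$.

\subsection{A satisfying assignment gives a small rule}

\begin{lemma}\label{lem:complete}
From $\Psi$ one can build, in polynomial time, a network computing $f$ with $m,B\le\poly(N)$. If $\Psi$ is satisfiable, this network lies in $\cF^1_{s,r}$ for $l=2$.
\end{lemma}

\begin{proof}
Let $\alpha$ satisfy $\Psi$. Assign each anchor $u$ of colour $c$ to vertex $c$, with \emph{key} $u$. In each clause $u$ pick a true literal, on a variable $X$, and assign $u$ to vertex $c(X)$ with key $(X,u)$. The rule $T$ first reads $v$, using $n-1$ nodes, and continues as follows.

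A vertex $c<n$ reads $R_c$ bit by bit. If it finds a variable $X$, it goes on to read $R_c^{\alpha(X)}$. It returns $0$ as soon as the bits read are not a prefix of the key of one of its jobs. After the full key of $u$, it returns $Y(y^u)$. This takes at most $2k+W$ nodes per job. If $u$ is assigned to $c$ and its guard holds, then $h^1_c=Y(y^u)$.

Vertex $n$ reads $a$ and $p$, which determine $u$. It returns $0$ if $u$ is not a job. Otherwise it checks the guard of $u$ literal by literal, returning $0$ at the first failure. If the guard holds, it returns $h_c\oplus a$, where $c$ is the vertex of $u$. This takes at most $2^{k+1}(6k+2)$ nodes.

So $T$ has size at most $s$ and depth at most $r$, and $\cA^2[T]=f$ on all inputs.

We must build the network without knowing $\alpha$. The nodes that read $v$, and those at vertex $n$ that read $a$, $p$ and the guards, do not depend on $\alpha$. Every other internal node lies on the key, in the block, or at a final state test of some job $u$ assigned to some colour $c$ in its list. The pair $(u,c)$ determines the paths to these nodes and their children, because a clause has only one literal of each colour in its list. Going through all such pairs gives a polynomial-size list $\cS$ of conjunctions, computed from $\Psi$ alone, that contains $Z'_T$.

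Put $\varphi=(f,(\cA^2[b])_{b\in\cS})$, and let the output be the first coordinate. Each coordinate has an explicit polynomial-size Boolean circuit, and hence an explicit polynomial-size ReLU network. We have $\|\varphi\|\le\sqrt m$, and~\eqref{eq:lrh} holds with standard basis vectors $w$.
\end{proof}

\subsection{A small rule gives a good assignment}

\begin{lemma}\label{lem:sound}
Let $l=2$. If some rule $\widehat T$ of size at most $s$ and depth at most $r$ fits all test inputs, then some assignment violates at most $20rK/W+9L$ clauses of $\Psi$.
\end{lemma}

\begin{proof}
The output is determined by $n+1$ evaluations of $\widehat T$: the $n$ evaluations of round one, and the \emph{final} evaluation at vertex $n$ in round two. Flipping $e$ flips $f$. Therefore, for all $u,j,a$,
\begin{equation}\label{eq:read}
\text{on input $z(u,j,a,0)$, at least one of these evaluations tests $y^u_j$.}
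\end{equation}

\emph{Step 1: bits tested only once.} Call an internal node \emph{single} if it tests a block bit that no other node tests. By~\eqref{eq:read}, a single node testing $y^u_j$ is visited on both $z(u,j,0,0)$ and $z(u,j,1,0)$. These inputs differ in every bit of $x$ outside the guard and block of $u$. So each literal on $x$ along the path to this node is either a literal of the guard of $u$, or a literal on $y^u$ that agrees with $\rho_j$. In particular,
\begin{equation}\label{eq:anti}
\text{single nodes of different blocks never lie on a common path from the root.}
\end{equation}

\emph{Step 2: most jobs have a clean node.} By~\eqref{eq:read}, all $MW$ block bits are tested. If there are $g$ single nodes, then $g+2(MW-g)\le s$, so $g\ge MW-K$. Hence at most $2K$ internal nodes are not single, and each has at most $r-1$ proper ancestors. Call a single node \emph{clean} if all internal nodes below it are single. All but $K+2K(r-1)\le2rK$ block bits are tested at clean nodes.

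Call a job \emph{good} if some bit of its block is tested at a clean node. At most $\beta:=2rK/W$ jobs are not good. For each good job $u$, fix such a node $t_u$, testing the bit $y^u_{j(u)}$.

\emph{Step 3: each good job has a vertex in round one.} By~\eqref{eq:anti}, the subtree at $t_u$ tests only bits of $y^u$. The inputs $z(u,j(u),0,0)$ and $z(u,j(u),1,0)$ agree on $y^u$ but have different outputs. So on at least one of them the final evaluation avoids $t_u$. By~\eqref{eq:read}, some vertex $v(u)$ then visits $t_u$ in round one. Thus the pair $v=v(u)$, $h=0$ satisfies all vertex and state literals on the path to $t_u$.

\emph{Step 4: clashing good jobs have different vertices.} Suppose $u$ and $u'$ clash and $v(u)=v(u')=v$. Choose $x$ satisfying both guards, with $y^u$ set by $\rho_{j(u)}$ and $y^{u'}$ set by $\rho_{j(u')}$. By Steps 1 and 3, the evaluation of $\widehat T$ on $(v,0,x)$ visits both $t_u$ and $t_{u'}$. This contradicts~\eqref{eq:anti}.

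\emph{Step 5: reading off an assignment.} For each colour that has a good anchor, pick one, and \emph{reserve} its vertex for that colour. By (C1) and Step 4, different colours reserve different vertices. At most $\beta/L$ colours have no good anchor, so at most $1+\beta/L$ of the $n$ vertices are unreserved.

Again by (C1), good clauses with the same vertex have pairwise intersecting lists. A list has at most three colours, and each colour is on the lists of at most $3L$ clauses. So a vertex has at most $9L$ good clauses. It follows that all but
\[
\beta+9L(1+\beta/L)=20rK/W+9L
\]
clauses are good and have a reserved vertex.

Let $u$ be such a clause, with vertex reserved for $c$. It shares this vertex with a good anchor of colour $c$, so by (C1) its list contains $c$. Select the literal of $u$ whose variable has colour $c$. Two clauses that selected opposite literals of a variable $X$ would both have the vertex reserved for $c(X)$, contrary to (C2) and Step 4. Hence one assignment makes all selected literals true.
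\end{proof}

\subsection{Completing the proof}

Suppose a distillation algorithm as in Claim~\ref{claim:lw} exists, and let $n\ge108/\gamma$. For large $N$, the bound in Lemma~\ref{lem:sound} is at most
\[
O(N/\log N)+54N/n+9<\gamma N.
\]
Let $\cD$ be the law of $z(u,j,a,e)$ for uniform $(u,j,a,e)$. Take $\epsilon=1/(5MW)$ and $\delta=1/3$. Each test input has mass at least $1/(4MW)$, so a rule with error at most $\epsilon$ fits them all.

Run the algorithm on the network of Lemma~\ref{lem:complete}, stopping it at its promised time bound. Each sample and each network evaluation costs $\poly(N)$ time. Accept if it returns a rule of size at most $s$ and depth at most $r$ that fits all test inputs. If $\Psi$ is satisfiable, we accept with probability at least $2/3$, by Lemma~\ref{lem:complete}. Otherwise we never accept, by Lemma~\ref{lem:sound}.

\paragraph{Part (a)} Choose a power of two $n=\Theta(\sqrt N\log^2N)$ large enough that the $\binom n2$ edge indicators can serve as the $O(N\log^3N)$ bits of the construction. Since $r$ and $\log s$ are $O(\log N)$, the running time, including the additional factor, is
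\[
2^{O(\sqrt N\log^3N)}\cdot2^{O((N\log^3N)^{1-\eta})}=2^{o(N_0)}.
\]
This contradicts randomized ETH.

\paragraph{Part (b)} Let $n=n_0$ be the least power of two that is at least $\max(64,108/\gamma)$, and place the bits of the construction among the extra input bits. Then $N\le d\le\poly(N)$, so $r=O(\log d)$. Every quantity in the time bound is polynomial in $N$. Thus 3SAT is in $\mathsf{RP}$.

\paragraph{Part (c)} Finding a rule of size at most $s$ and depth at most $r$ that fits $Q$ labelled samples is an $\mathsf{NP}$ search problem of size $\poly(Q,d,l)$, and the true rule is a solution. If $\mathsf{NP}=\mathsf{RP}$, self-reduction and amplification find a solution in polynomial time with probability at least $1-\delta/2$. Lemma~\ref{lem:occam} bounds its error. \qed

\end{document}
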